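\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\set{\{}{\}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eqdef}{\triangleq}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\BC}{\mathsf{BC}}
\newcommand{\ccap}{\mathsf{cap}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{The Large-Alphabet Capacity of Coloring Channels Under Random Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
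\maketitle

\begin{abstract}
A coloring channel shows the receiver only those letters of a word that belong to a prescribed set. The capacity of a sequence of $t$ such channels is known when none of these letters is ever missed. We let each channel miss each letter independently with probability $\delta$. For every sequence of coloring channels over an alphabet of size $q$, we give a single-letter concave program that determines the Shannon capacity, in $q$-ary symbols, up to $O(\log\log q/\log q)$, where $\delta\in(0,1)$ is fixed and $t$ is at most polynomial in $q$. In this regime, noise changes which channels are good. If the channels are the edges of a graph and each is read $\lceil\ln q\rceil$ times, the capacity is governed by the spectral radius of the graph, whereas without noise it is governed by the maximum degree. Reaching capacity $1-o(1)$ takes $q^{2-o(1)}$ channels with two colors, but $q^{1+o(1)}$ channels with three colors suffice.
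\end{abstract}

\begin{IEEEkeywords}
Coloring channel, deletion channel, capacity, spectral radius
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oloring} channels were proposed by Bariffi, Wachter-Zeh, and Yaakobi~\cite{BWY} as a model for reading a protein in which only a few kinds of amino acids carry a fluorescent label, as in the three-color method of~\cite{Oha}. A channel is specified by the set of labeled letters, and it outputs the subsequence that they form. The same word is read through several channels, and the receiver combines the outputs.

For example, the channels $\set{\text{a},\text{b}}$ and $\set{\text{a},\text{r}}$ turn ``abracadabra'' into ``abaaaba'' and ``araaara''. The receiver aligns the two outputs by counting the letter a, and learns that the last b and the last r lie between the same two copies of a. However, a label may fail to attach, or may go undetected. If the first output becomes ``abaaba'', the count no longer says where the last b belongs. Channels that share few letters depend heavily on such counts, so it is not clear how much of their capacity survives when letters are missed.

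Without noise, the capacity is by now well understood. Yu and Schwartz~\cite{YS} showed that it depends only on the \emph{pairs graph}, in which two letters are adjacent if they share a channel, and computed it for uniform sunflowers, two sets, and paths. Bariffi, Cohen, Wachter-Zeh, and Yaakobi~\cite{BCWY}, and Yu, Ge, and Schwartz~\cite{YGS}, then used the Cartier--Foata formula~\cite{CF} to express it through the smallest root of an independence polynomial. For a large alphabet of size $q$ it equals $\log_q\Delta+o(1)$, where $\Delta$ is the maximum degree of the pairs graph~\cite[Th.~12]{YGS}. Given sufficiently many channels of a fixed size, and enough letters, the unique optimal choice is a sunflower whose core is a single letter~\cite[Th.~11]{YGS}.

We study the case in which every output also passes through its own deletion channel. If a single channel contains all letters, this is the $q$-ary deletion channel. Its exact capacity is a long-standing problem, but it is known to be $1-\delta-O(1/\log q)$~\cite{DG,CR}. Several channels that each contain all letters form the multi-trace deletion channel, studied for small $\delta$ in~\cite{HM} and for large alphabets in~\cite{BLS}. In these cases a large alphabet makes deletions behave like erasures, since each letter can carry synchronization information. This reasoning is not available for coloring channels, where each output may be binary no matter how large $q$ is. We are not aware of earlier capacity results for general sequences of coloring channels with noise.

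Our main contribution is a single-letter formula that applies to every sequence of coloring channels (Theorem~\ref{thm:main}). For fixed $\delta\in(0,1)$ and polynomially many channels, its error is $O(\log\log q/\log q)$. The channels may have any sizes, may intersect in any way, and may be repeated. The formula shows that deletions can cost much more than erasures. For instance, the noiseless capacity of a star tends to $1$, while its noisy capacity tends to $(1-\delta)/2$.

Our second contribution is to evaluate the formula, in the same regime, for natural set systems. For sunflowers with petals of bounded size, a core of two letters gives twice the leading term of a core of one letter (Theorem~\ref{thm:sun}). For the edges of a graph, each read $\lceil\ln q\rceil$ times, the spectral radius takes the place of the maximum degree (Theorem~\ref{thm:graph}). In particular, the pairs graph no longer determines the capacity.

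Finally, we solve the noisy design problem to first order (Theorem~\ref{thm:design}). With $t$ channels, repetitions allowed, the best capacity is $\min\set{1,\frac12\log_q t}+o(1)$ for two colors, and $\min\set{1,\log_q t}+o(1)$ for any fixed larger number of colors. Without noise, two colors already attain the second value.

Section~\ref{sec:prelim} defines the model and collects standard tools, and Section~\ref{sec:formula} states the formula. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:apps} treats specific set systems, and Section~\ref{sec:conc} summarizes the results and lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]\eqdef\set{1,\dots,n}$. Let $\Sigma=[q]$, $q\geq2$, and let $\cI=(I_1,\dots,I_t)$ be a sequence of non-empty subsets of $\Sigma$, not necessarily distinct. For $v\in\Sigma$ let $V(v)\eqdef\set{i\in[t]:v\in I_i}$. For a vector $p$ indexed by $\Sigma$ and a set $A\subseteq\Sigma$, let $p(A)\eqdef\sum_{a\in A}p_a$. A \emph{run} is a maximal block of equal consecutive letters. Entropy $\Ent$, mutual information $\MI$, and divergence $\mathsf{D}$ are measured in nats.

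\begin{definition}
Let $\delta\in(0,1)$. On input $X\in\Sigma^n$, the \emph{noisy coloring channels} $\cI$ output $Y=(Y_1,\dots,Y_t)$. The word $Y_i$ is obtained from $X$ by removing the letters outside $I_i$, and then deleting each remaining letter with probability $\delta$. All deletions, in all channels, are independent. We denote by $C_\delta(\cI)$ the supremum of the rates, in nats per input letter, that are achievable with vanishing error probability, and we set $\ccap_\delta(\cI)\eqdef C_\delta(\cI)/\ln q$.
\end{definition}

Throughout the paper,
\[
L\eqdef\left\lceil\max\set*{L_0,\ \ln(qt),\ \frac1\delta,\ \frac1{1-\delta}}\right\rceil,
\]
where $L_0$ is a sufficiently large absolute constant. Until Section~\ref{sec:apps}, the constants in $O(\cdot)$ are absolute.

We need four standard facts, and include their short proofs. The first is a finite-length bound in the spirit of Dobrushin's coding theorem~\cite{Dob}.

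\begin{lemma}\label{lem:block}
Let $M_n$ be the maximum of $\MI(X;Y)$ over all distributions on $\Sigma^n$. Then
$M_n-t\ln(n+1)\leq nC_\delta(\cI)\leq M_n$.
\end{lemma}
\begin{IEEEproof}
Cut the input into $m$ blocks of length $n$. If the receiver is told where the blocks end in each output, we get a memoryless channel of capacity $M_n$, which proves the upper bound. Without this help there are at most $(n+1)^{tm}$ ways to cut the outputs. Use a random code for the memoryless channel, and let the decoder try all of them. A given wrong codeword is jointly typical with at least one cutting with probability at most $(n+1)^{tm}e^{-m(M_n-o(1))}$, which proves the lower bound.
\end{IEEEproof}

For discrete distributions $P,Q$, let $\BC(P,Q)\eqdef\sum_z\sqrt{P(z)Q(z)}$. This quantity is at most $1$, and it is multiplicative over independent coordinates.

\begin{lemma}\label{lem:bin}
Let $\eta\in(0,1)$, and let $P_N$ be the binomial distribution with $N$ trials and success probability $1-\eta$. For $N\geq1$ and $s\geq0$,
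\[
\mathsf{D}(P_N\|P_{N+s})\leq\frac{s^2}{\eta N},\qquad
\BC(P_N,P_{N+s})\leq\exp\left(-\frac{(1-\eta)^2s^2}{2(N+s)}\right).
\]
\end{lemma}
\begin{IEEEproof}
We have $P_N(k)/P_{N+s}(k)=\prod_{j=1}^s\frac{N-k+j}{\eta(N+j)}$, and $N-k$ has mean $\eta N$ under $P_N$. By Jensen's inequality the divergence is at most $\sum_{j=1}^s\ln(1+\frac{j}{\eta N})$, which gives the first claim. By the Cauchy--Schwarz inequality and Hoeffding's lemma, for every real $y$,
\[
\BC(P_N,P_{N+s})^2\leq\sum_kP_N(k)e^{yk}\sum_kP_{N+s}(k)e^{-yk}\leq e^{-y(1-\eta)s+(N+s)y^2/4}.
\]
Taking $y=2(1-\eta)s/(N+s)$ gives the second claim.
\end{IEEEproof}

\begin{lemma}[see~\cite{KT}]\label{lem:bc}
Let $Z$ be discrete, with conditional distribution $P_T$ given $T$, and let $T'$ be an independent copy of $T$. Then $\MI(T;Z)\geq-\E_T\ln\E_{T'}\BC(P_T,P_{T'})$.
\end{lemma}
\begin{IEEEproof}
Compare the posterior of $T$ with the prior reweighted by $\sqrt{P_T(Z)}$. Non-negativity of divergence gives $\MI(T;Z)\geq-\E\ln\E_{T'}\sqrt{P_{T'}(Z)/P_T(Z)}$. Now apply Jensen's inequality to the average over $Z$.
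\end{IEEEproof}

\begin{lemma}[see~\cite{MT}]\label{lem:ao}
A graph with $n$ vertices and at most $Bn$ edges has at most $(1+2B)^n$ acyclic orientations.
\end{lemma}
\begin{IEEEproof}
An acyclic orientation is recovered from its in-degrees by repeatedly removing a source. Hence there are at most $\prod_x(1+\deg x)$ of them, and the AM--GM inequality gives the claim.
\end{IEEEproof}

\section{The Capacity Formula}
\label{sec:formula}

\begin{definition}\label{def:F}
For a non-negative vector $p$ indexed by $\Sigma$, a letter $v$, and a set $S\subseteq V(v)$, define
\[
w_a(p,S)\eqdef\sum_{i\in S:\,a\in I_i}p(I_i\setminus\set{a}),\qquad
\rho_v(p,S)\eqdef p_v+\sum_{a\neq v}\min\set*{p_a,\sqrt{p_a\,w_a(p,S)}}.
\]
For $\delta\in[0,1)$, let $S_v$ contain each element of $V(v)$ independently with probability $1-\delta$, and define
\[
F_\delta(\cI)\eqdef\max_p\sum_{v:\,p_v>0}p_v\,\E\ln\frac{\rho_v(p,S_v)}{p_v},
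\]
where the maximum is over probability vectors.
\end{definition}

The formula has the following meaning. Deletions blur the length of a run of $N$ letters by about $\sqrt N$, so only about $\sqrt N$ places inside the run can be told apart. Suppose the letters have frequencies $p$, and a copy of $v$ survives in the channels $S$. In these channels, the runs of $a$ are interrupted at a total rate of at most $w_a(p,S)$. This leaves about $\sqrt{p_aw_a}$ distinguishable places per input letter, and never more than $p_a$. Thus $\rho_v/p_v$ estimates the number of places available to one copy of $v$.

The function $\rho_v$ is non-decreasing in $p$ and in $S$, and it is concave and homogeneous of degree one in $p$. Since $x\ln(y/x)$ is jointly concave and increasing in $y$, the maximization is a concave program. For a probability vector we have $p_v\leq\rho_v\leq1$. Hence every summand is non-negative, and $F_\delta(\cI)\leq\ln q\leq L$.

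\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for every sequence $\cI$ of $t$ coloring channels over $[q]$ and every $\delta\in(0,1)$,
\[
\abs*{C_\delta(\cI)-F_\delta(\cI)}\leq c_0\ln\frac{\ln(qt)}{\delta(1-\delta)}.
\]
\end{theorem}

The logarithm on the right is at least $1$, and it is at least a constant multiple of $\ln L$. The theorem therefore follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\begin{example}\label{ex:single}
Let $\cI=(\Sigma)$. Then $\rho_v(p,\emptyset)=p_v$, and $\rho_v(p,\set{1})\leq1$ with equality for uniform $p$. Thus $F_\delta(\cI)=(1-\delta)\ln q$, in agreement with the $q$-ary deletion channel.
\end{example}

We record how the formula reacts to further deletions.

\begin{lemma}\label{lem:thin}
If $\delta',\eta\in[0,1)$ and $1-\delta=(1-\delta')(1-\eta)$, then $F_\delta(\cI)\geq(1-\eta)F_{\delta'}(\cI)$.
\end{lemma}
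\begin{IEEEproof}
Fix $p$, a letter $v$ with $p_v>0$, and $S\subseteq V(v)$. Since $\sqrt x\geq x$ on $[0,1]$, replacing $S$ by $S'\subseteq S$ multiplies a non-zero term of $a$ in $\rho_v$ by at least $w_a(p,S')/w_a(p,S)$. As $w_a$ is additive in $S'$, there are $c_i\geq0$ such that
$\rho_v(p,S')/p_v\geq1+\sum_{i\in S'}c_i$,
with equality for $S'=S$.

Now let $S'$ keep each element of $S$ with probability $1-\eta$, and add the elements in a fixed order. When $i$ is kept, it increases $\ln(1+\sum c_j)$ by at least as much as it does when all elements are kept. Hence $\E\ln(\rho_v(p,S')/p_v)\geq(1-\eta)\ln(\rho_v(p,S)/p_v)$. Averaging over $S$ and $v$ proves the claim.
\end{IEEEproof}

\section{Upper Bound on the Capacity}
\label{sec:upper}

We give the receiver an approximate position for every input letter, accurate enough that the outputs add little further information. The difficulty is that the accuracy needed for one letter depends on the positions of the others, which are themselves known only approximately. We handle this by describing the letters in two opposite orders, and averaging the two description lengths.

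\subsection{Landmarks and cells}

Let $n$ be the power of $2$ with $q^2\leq n<2q^2$, so that $1+\ln n\leq3L$. Let $X$ be any random word of length $n$ in which each letter $v$ appears a fixed number $n_v$ of times, and put $p_v\eqdef n_v/n$. We set
\[
\eta\eqdef1/L,\qquad B\eqdef L^3,\qquad K\eqdef L^5,
\]
and define $\delta'\geq0$ by $1-\delta=(1-\delta')(1-\eta)$.

An \emph{occurrence} is a pair $o=(v,k)$ with $k\in[n_v]$. Its letter is $\ell(o)\eqdef v$, and its position $\tau(o)\in[n]$ is that of the $k$th copy of $v$ in $X$. We perform the deletions in two stages. In the first, each occurrence $o$ receives a set $S(o)$ that contains each element of $V(\ell(o))$ independently with probability $1-\delta'$. The collection $\bS$ of these sets is indexed by occurrences rather than by positions, and is independent of $X$. \emph{View $i$} is the list of occurrences $o$ with $i\in S(o)$, ordered by position. In the second stage, $Y_i$ is obtained from the letters of view $i$ by deleting each with probability $\eta$.

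For convenience we add to every view two \emph{sentinels}, at positions $0$ and $n+1$. They carry a letter outside $\Sigma$ and are not transmitted. We also draw a collection $\bU$ of variables $U_u$, one for each occurrence, uniform on $(0,1)$ and independent of everything else.

Let $u$ be an occurrence in view $i$, with letter $a$, and let $b$ be any occurrence or sentinel with another letter. We define $d_i(u,b)$ to be one plus the number of copies of $a$ in view $i$ that lie strictly between $u$ and $b$. For occurrences $o,u$ with different letters, define
\begin{equation}\label{eq:f}
f_o(u)^2\eqdef\sum_{i\in S(o)\cap S(u)}\ \sum_b\frac1{d_i(u,b)},\qquad \varphi_o(u)\eqdef\min\set{1,Kf_o(u)},
\end{equation}
where $b$ runs over the elements of view $i$, sentinels included, with $b\neq o$ and $\ell(b)\neq\ell(u)$. If $\ell(o)=\ell(u)$, both quantities are $0$. Informally, $f_o(u)$ measures how noticeable it is to move $o$ past $u$.

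We call $u$ a \emph{landmark} of $o$ if $U_u\leq\varphi_o(u)/L$. Let $\cG$ be the event that, for every $o$ and every interval $J\subseteq[n]$ that contains no landmark of $o$,
\begin{equation}\label{eq:good}
\sum_{u:\,\tau(u)\in J}\varphi_o(u)\leq B.
\end{equation}
Conditioning on $X$ and $\bS$ and taking a union bound, we see that $\cG$ fails with probability at most $n^3e^{-B/L}\leq1/n$.

An occurrence $u=(a,k)$ is an \emph{anchor} if $U_u\leq1/L$ or $L\mid k$. Every landmark is an anchor. Let $\bA$ list the positions of all anchors. Their expected number is at most $2n/L$, so
\begin{equation}\label{eq:HA}
\Ent(\bA\mid\bS,\bU)\leq(2n/L)\ln n\leq6n.
\end{equation}

For $o=(v,k)$ with $jL<k\leq(j+1)L$, the \emph{window} of $o$ is the integer interval $W(o)\eqdef(\tau(v,jL),\tau(v,(j+1)L)]$. Here $\tau(v,0)\eqdef0$, and $\tau(v,k')\eqdef n$ for $k'>n_v$. The windows are determined by $\bA$. Each position lies in the windows of at most $L$ occurrences of any given letter.

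The \emph{dyadic intervals} are those obtained from $[n]$ by repeated halving. The \emph{cell} $J(o)$ is the largest dyadic interval that contains $\tau(o)$, lies in $W(o)$, and contains no landmark of $o$. It exists because $\set{\tau(o)}$ qualifies. Let $\bJ$ list all the cells.

\begin{lemma}\label{lem:count}
Assume $\cG$. Let $o$ be an occurrence in view $i$, let $b\neq o$ be an element of view $i$, and let $a$ be a letter other than $\ell(o)$ and $\ell(b)$. Suppose an interval with no landmark of $o$ contains exactly $r$ copies of $a$ from view $i$, and each such copy $u$ satisfies $d_i(u,b)\leq r+D$, where $D\geq0$. Then
\[
r\leq\max\set*{B,\ B\sqrt{r+D}/K}\qquad\text{and}\qquad r\leq\max\set{B,D}.
\]
\end{lemma}
\begin{IEEEproof}
Each of these copies has $\varphi_o(u)\geq\min\set{1,K/\sqrt{r+D}}$, so~\eqref{eq:good} gives the first inequality. If $r>\max\set{B,D}$, it yields $r\leq B\sqrt{2r}/K<r$, a contradiction.
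\end{IEEEproof}

The receiver does not know $f_o(u)$, but can estimate it. Let $b$ be an occurrence and let $a\neq\ell(b)$. Among the anchors $(a,k)$ with $L\mid k$, take the last one to the left of $J(b)$ and the first one to its right. Call the copies of $a$ strictly between them \emph{undecided}, where a missing anchor imposes no restriction. At most $2L$ undecided copies lie outside $J(b)$.

For a copy $u$ of $a$ in view $i$, let $\hat d_i(u,b)$ be the largest value of $d_i(u,b)$ over all placements of $b$ among the undecided copies. This number is determined by $\bS$, $\bA$, and $J(b)$. If $J(b)$ contains $r$ copies of $a$ from view $i$, then
\begin{equation}\label{eq:dhat}
d_i(u,b)\leq\hat d_i(u,b)\leq d_i(u,b)+r+2L.
\end{equation}
For a sentinel $b$ we put $\hat d_i\eqdef d_i$. We define $\hat f_o(u)$ by~\eqref{eq:f} with $\hat d_i$ in place of $d_i$. Thus $\hat f_o(u)\leq f_o(u)$.

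\begin{lemma}\label{lem:est}
Assume $\cG$. If no landmark of $o$ lies strictly between $o$ and $u$, then $f_o(u)\leq2\sqrt B\,\hat f_o(u)$.
\end{lemma}
\begin{IEEEproof}
Fix a term $(i,b)$ of~\eqref{eq:f} in which $b$ is not a sentinel. Put $a=\ell(u)$ and $d=d_i(u,b)$, and count copies of $a$ in view $i$ only.

Suppose $r_1$ copies lie strictly between $o$ and $u$. Each such copy $u'$ has $d_i(u',b)\leq r_1+d$, so $r_1\leq\max\set{B,d}$ by Lemma~\ref{lem:count}. Therefore at most $r_1+d\leq2Bd$ copies lie between $o$ and $b$.

Suppose $J(b)$ contains $r$ copies. Each such copy $u'$ has $d_i(u',o)\leq r+2Bd$. Lemma~\ref{lem:count}, with the roles of $o$ and $b$ exchanged, gives $r\leq2Bd$. By~\eqref{eq:dhat}, $\hat d_i(u,b)\leq4Bd$. Summing over all terms proves the claim.
\end{IEEEproof}

\subsection{The cost of describing the cells}

\begin{lemma}\label{lem:cells}
$\Ent(\bJ\mid\bA,\bS,\bU)\leq nF_{\delta'}(\cI)+O(n\ln L)$.
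\end{lemma}
\begin{IEEEproof}
We first assign a \emph{pointer} to each occurrence $o$. If the dyadic parent of $J(o)$ lies in $W(o)$, then it contains a landmark of $o$, and we point to one that is nearest to $o$. If the parent does not lie in $W(o)$, then it contains an endpoint of $W(o)$, and we point to that endpoint. If $J(o)=[n]$ we point to either endpoint. The cell is determined by its pointer, its length, and one bit that selects a half of the parent. The last two items take at most $8L$ values together.

Next we give weights to the possible pointers of $o$. Let $v=\ell(o)$. For $S\subseteq V(v)$ and $a\neq v$ with $p_a>0$, put
\[
g_a(S)\eqdef\min\set*{1,\sqrt{w_a(p,S)/p_a}}.
\]
We ignore letters with $g_a(S)=0$. Such a letter lies in no channel of $S$, so it supplies no landmarks when $S=S(o)$.

Fix an order $\prec$ on the occurrences that does not depend on $X$. Write $\hat f_o(u)^2=\Phi^-_o(u)+\Phi^+_o(u)$, where $\Phi^+_o$ collects the terms with $b\succ o$, and $\Phi^-_o$ collects those with $b\prec o$ and those of the sentinels. An anchor $u$ in $W(o)$ with letter $a\neq v$ receives the two weights
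\[
h^\pm_o(u)\eqdef\frac{1}{\max\set{U_u,1/n}}\left(g_a(S(o))+\frac{\min\set{1,\Phi^\pm_o(u)}}{g_a(S(o))}\right).
\]
Both weights of an endpoint of $W(o)$ are $1$.

Given $\bA,\bS,\bU$, the weights $h^-_o$ depend only on the cells of the occurrences $b\prec o$. We may therefore define a distribution $Q^-$ on lists of cells as follows. Go through the occurrences in the order $\prec$, choose each pointer with probability proportional to $h^-_o$, and choose the length and the bit uniformly. Using $h^+_o$ and the opposite order gives a second distribution $Q^+$.

Suppose $\cG$ holds and the true pointer of $o$ is a landmark $u$. Then $f_o(u)>0$, so $f_o(u)\geq1/\sqrt n$ and $\max\set{U_u,1/n}\leq\varphi_o(u)$. Keeping only the cross terms of the product, and using Lemma~\ref{lem:est}, we obtain
\begin{equation}\label{eq:prod}
h^-_o(u)\,h^+_o(u)\geq\frac{\min\set{1,\hat f_o(u)^2}}{\varphi_o(u)^2}\geq\frac1{4BK^2}.
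\end{equation}
The same lower bound holds trivially when the pointer is an endpoint.

It remains to bound the total weights. For $S\subseteq V(v)$ and an occurrence $u$ with letter $a\neq v$, let
\[
\Phi_S(u)\eqdef\sum_{i\in S\cap S(u)}\ \sum_b\frac1{d_i(u,b)},
\]
where $b$ now runs over the sentinels and \emph{all} occurrences of the letters of $I_i\setminus\set{a}$. Define
\[
Z_o(S)\eqdef2+\sum_{\substack{u:\,\tau(u)\in W(o)\\ \ell(u)\neq v}}\frac{1}{\max\set{U_u,1/n}}\left(g_{\ell(u)}(S)+\frac{\min\set{1,\Phi_S(u)}}{g_{\ell(u)}(S)}\right).
\]
For the true cells we have $\Phi^\pm_o(u)\leq f_o(u)^2\leq\Phi_{S(o)}(u)$, so both total weights of $o$ are at most $Z_o(S(o))$. By~\eqref{eq:prod}, on $\cG$,
\begin{equation}\label{eq:two}
-\tfrac12\ln Q^-(\bJ)-\tfrac12\ln Q^+(\bJ)\leq\sum_o\ln Z_o(S(o))+O(n\ln L).
\end{equation}

Fix $v$, $S$, and $a$. For given $i$ and $b$, the sum of $1/d_i(u,b)$ over the copies $u$ of $a$ in view $i$ is at most $2(1+\ln n)\leq6L$. For given $i$, the number of choices of $b$ is $np(I_i\setminus\set{a})+2\leq3np(I_i\setminus\set{a})$, because $n_v\geq1$. Hence $\sum_{\ell(u)=a}\Phi_S(u)\leq18Ln\,w_a(p,S)$. Considering the cases $g_a(S)=1$ and $g_a(S)<1$ separately, we get
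\[
\sum_{\ell(u)=a}\left(g_a(S)+\frac{\min\set{1,\Phi_S(u)}}{g_a(S)}\right)\leq20Ln\min\set*{p_a,\sqrt{p_aw_a(p,S)}}.
\]
The windows and $\Phi_S$ do not depend on $\bU$, and $\E[1/\max\set{U_u,1/n}]=1+\ln n\leq3L$. Each position lies in at most $L$ windows of occurrences of $v$. It follows that
\[
\sum_{\ell(o)=v}\E Z_o(S)\leq60L^3n\,\rho_v(p,S).
\]
The function $Z_o(\cdot)$ depends only on $X$, $\bU$, and the sets $S(u)$ with $\ell(u)\neq v$, so it is independent of $S(o)$. Jensen's inequality, applied for each fixed $S$, now gives
\[
\sum_o\E\ln Z_o(S(o))\leq\sum_{v:\,n_v>0}n_v\,\E\ln\frac{60L^3\rho_v(p,S(v,1))}{p_v}\leq nF_{\delta'}(\cI)+O(n\ln L).
\]

Finally, let $Q$ be the average of $Q^-$, $Q^+$, and the uniform distribution on lists of dyadic intervals. The entropy in the statement is at most $\E[-\ln Q(\bJ)]$. On $\cG$, the quantity $-\ln Q(\bJ)$ exceeds the left side of~\eqref{eq:two} by at most $\ln3$. Outside $\cG$ it is at most $\ln3+n\ln(2n)$, and this case has probability at most $1/n$. Since $\ln Z_o\geq0$, the claim follows.
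\end{IEEEproof}

\subsection{The remaining information}

Let $o,u$ be occurrences with different letters and $J(u)\subseteq J(o)$. We call the pair $(o,u)$ \emph{heavy} if $\hat f_o(u)\geq1/K$, and \emph{light} otherwise. This classification is determined by $\bS$, $\bA$, and $\bJ$.

Our last piece of side information, $\bR$, states whether $\cG$ holds. If it does, $\bR$ gives the relative order of every heavy pair, and if it does not, $\bR$ gives $X$. A heavy pair has $\varphi_o(u)=1$ and $\tau(u)\in J(o)$, so on $\cG$ there are at most $Bn$ heavy pairs. By Lemma~\ref{lem:ao},
\begin{equation}\label{eq:HR}
\Ent(\bR\mid\bJ,\bA,\bS,\bU)\leq\ln2+n\ln(1+2B)+\ln q=O(n\ln L).
\end{equation}

\begin{lemma}\label{lem:rest}
$\MI(X;Y\mid\bR,\bJ,\bA,\bS,\bU)=O(n)$.
\end{lemma}
\begin{IEEEproof}
Fix the values of the conditioning variables. We may assume that $\cG$ holds. Fix one input $x$ that is consistent with these values. All positions and distances below refer to $x$.

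For an occurrence $o$ in view $i$ and a letter $a\neq\ell(o)$, let $m=m_{i,a}(o)$ be the number of copies $u$ of $a$ in view $i$ for which $(o,u)$ is light. Let $r\geq m$ be the number of copies of $a$ from view $i$ in $J(o)$. Let $D=D_{i,a}(o)$ be the smallest number of copies of $a$ in view $i$ between $o$ and another element $b$ of view $i$ with $\ell(b)\neq a$.

Suppose $m\geq1$, and let $b$ attain $D$. Each of the $r$ copies $u$ satisfies $d_i(u,b)\leq r+D$, so $r\leq\max\set{B,D}$ by Lemma~\ref{lem:count}. If $(o,u)$ is light, Lemma~\ref{lem:est} gives $f_o(u)<2\sqrt B/K$, and so $r+D\geq d_i(u,b)>K^2/(4B)>6B$. Hence $D>3B$ and $r\leq D$. Applying the first inequality of Lemma~\ref{lem:count}, we conclude that
\begin{equation}\label{eq:third}
m\leq r\leq D/3,\qquad\text{and}\qquad d_i(u,b)\leq2D\ \text{ for each of the $r$ copies $u$}.
\end{equation}

By~\eqref{eq:third}, a light pair $(o,u)$ with $\ell(u)=a$ satisfies $\sum_{i\in S(o)\cap S(u)}1/D_{i,a}(o)\leq2f_o(u)^2$. It also satisfies $K\hat f_o(u)\leq\varphi_o(u)$, and hence $f_o(u)\leq2\sqrt B\varphi_o(u)/K$. Below, $u$ and $u'$ run over the light partners of a fixed $o$, and terms with $m_{i,a}(o)=0$ are omitted. Expanding the squares and using~\eqref{eq:good},
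\begin{equation}\label{eq:budget}
\sum_{i,a}\frac{m_{i,a}(o)^2}{D_{i,a}(o)}\leq2\sum_{u,u'}\min\set{f_o(u)^2,f_o(u')^2}\leq2\Big(\sum_uf_o(u)\Big)^2\leq\frac{8B^3}{K^2}=8\eta.
\end{equation}

Say that $o$ \emph{floats} in view $i$ if $m_{i,a}(o)\geq1$ for some $a$. Then $o$ is a run of length one, lying between two runs of $a$ that have length at least $D$ each. In particular $a$ is unique. The \emph{segment} of $o$ consists of $o$ and the $r$ copies of $a$ in $J(o)$. By~\eqref{eq:third}, it reaches at most a third of the way into each of the two runs. Distinct floating occurrences therefore have disjoint segments.

Let $x'$ be any other consistent input. Two occurrences have the same order in $x$ and $x'$ if they have the same letter, have disjoint cells, or form a heavy pair. Dyadic intervals are nested or disjoint, so only light pairs can change order. Thus view $i$ of $x'$ is obtained from view $i$ of $x$ by moving each floating occurrence at most $m$ places inside its own segment.

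It follows that the two views have the same sequence of run letters. A run of length $N$ in $x$ has length between $N-s$ and $N+s$ in $x'$, where $s\leq2N/3$ is the sum of $m$ over the at most two floating occurrences adjacent to it.

The output is a function of the numbers of survivors in all the runs, and these are independent binomial variables. We compare them with independent variables of distribution $P_{N+s}$, which do not depend on $x'$. By Lemma~\ref{lem:bin}, a run contributes at most $(2s)^2/(\eta N/3)$ to the divergence. Each floating occurrence is adjacent to two runs, both of length at least $D$. By~\eqref{eq:budget}, the total divergence is at most
\[
\frac{48}{\eta}\sum_o\sum_{i,a}\frac{m_{i,a}(o)^2}{D_{i,a}(o)}\leq384n.
\]
Mutual information is at most the largest divergence from a fixed output distribution, which completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
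$C_\delta(\cI)\leq F_\delta(\cI)+O(\ln L)$.
\end{theorem}
\begin{IEEEproof}
Revealing the composition of an arbitrary input costs at most $q\ln(n+1)\leq n$ nats, so it suffices to consider $X$ as above. Since $X$ is independent of $(\bS,\bU)$,
\[
\MI(X;Y)\leq\MI(X;Y\mid\bS,\bU)\leq\Ent(\bA,\bJ,\bR\mid\bS,\bU)+\MI(X;Y\mid\bR,\bJ,\bA,\bS,\bU).
\]
By~\eqref{eq:HA}, \eqref{eq:HR}, and Lemmas~\ref{lem:cells} and~\ref{lem:rest}, this is at most $nF_{\delta'}(\cI)+O(n\ln L)$. Lemma~\ref{lem:thin} gives $F_{\delta'}(\cI)\leq F_\delta(\cI)+1$, and Lemma~\ref{lem:block} finishes the proof.
\end{IEEEproof}

\section{Lower Bound on the Capacity}
\label{sec:lower}

Our code uses two disjoint sets of letters. The \emph{pilot} letters form a pattern known to the receiver, and the \emph{data} letters carry information through their places in this pattern. Pilot letters are sent in \emph{bursts}, that is, blocks of equal letters long enough to survive. Such repetitions and buffers are familiar from deletion codes, e.g.,~\cite{GL}. Here we use bursts of all dyadic sizes, because different data letters need different resolutions from the same pilot letter.

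For a vector $\gamma$ indexed by $\Sigma$, let $\gamma^v$ denote $\gamma$ with its $v$th coordinate replaced by $1$.

\subsection{A code with pilot letters}

\begin{lemma}\label{lem:code}
Let $\Sigma_{\rm d},\Sigma_{\rm p}\subseteq\Sigma$ be disjoint. Suppose $L^{15}\leq\gamma_a\leq e^{3L}$ for $a\in\Sigma_{\rm p}$, and $\gamma_a=0$ otherwise. Then
\[
\abs{\Sigma_{\rm d}}\,C_\delta(\cI)\geq\sum_{v\in\Sigma_{\rm d}}\E\ln\rho_v(\gamma^v,S_v)-O(\abs{\Sigma_{\rm d}}\ln L)-6L^5\gamma(\Sigma).
\]
\end{lemma}
\begin{IEEEproof}
We may assume that both sets are non-empty.

\emph{The input.} A \emph{payload} is generated on the time interval $[0,1]$ as follows. For each $a\in\Sigma_{\rm p}$, and each of the at most $5L$ integers $j\geq0$ with $2^j\leq\gamma_a$, place bursts of $L^32^j$ copies of $a$ at the points of a Poisson process of rate $\gamma_a2^{-j}$. For each $v\in\Sigma_{\rm d}$, place one copy of $v$ at a uniformly random time. All these choices are independent, and the payload lists the letters in order of time. The expected number of copies of $a$ per unit time is at most $5L^4\gamma_a$.

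A \emph{guard} consists of one burst of length $\lceil\gamma_a\rceil$ for each $a\in\Sigma_{\rm p}$. A \emph{header} consists of one burst of length $L^3$ for each $v\in\Sigma_{\rm d}$. Both use a fixed order of the letters. A \emph{frame} is a header followed by $L^4+1$ guards, with an independent payload between every two consecutive guards. The input $X$ consists of $t$ independent frames.

Let $\Pi$ denote all the Poisson processes. For each data copy $o$ in a payload let $T_o$ be its time, and let $T$ be the list of these times. The length $n$ of $X$ is determined by $\Pi$, and
\begin{equation}\label{eq:len}
\E n\leq tL^4\left((1+1/L)\abs{\Sigma_{\rm d}}+6L^4\gamma(\Sigma)\right)\leq e^{O(L)}.
\end{equation}

\emph{Synchronization.} Let $v\in\Sigma_{\rm d}$. Channels with no pilot letter do not affect $\rho_v(\gamma^v,\cdot)$, and we ignore them. For each remaining $i\in V(v)$, let $z_{v,i}$ be the subsequence of $X$ formed by the pilot letters of $I_i$ and the header copies of $v$. It is determined by $\Pi$, and each of its runs lies within one frame.

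Let $o$ be a payload copy of $v$. If $o$ is deleted in channel $i$, put $Z_{o,i}\eqdef*$. Otherwise, consider the run of $z_{v,i}$ that contains the last letter of $z_{v,i}$ before $o$. This is a run of a pilot letter. Let $Z_{o,i}$ consist of the index of this run, and the number of its letters that precede $o$ and survive in channel $i$. Write $Z_o\eqdef(Z_{o,i})_i$ and $Z\eqdef(Z_o)_o$.

We claim that $Z$ can almost always be computed from $Y$ and $\Pi$. Consider the following conditions:
\begin{enumerate}
\item Each Poisson process has at most $L^2$ times its expected number of points. Consequently $n\leq e^{O(L)}$, and each frame contains at most $6L^{10}\gamma_a$ copies of a pilot letter $a$.
\item Each burst leaves at least two survivors in each channel that contains its letter.
\item For any $N$ successive copies of a pilot letter $a$ within a frame, the number of survivors in each channel containing $a$ is within $3L^6\sqrt{\gamma_a}$ of $(1-\delta)N$.
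\end{enumerate}
Every Poisson mean is at least $1$, every burst has length at least $L^3$, and $1-\delta\geq1/L$. By the Chernoff and Hoeffding bounds, all three conditions hold except with probability $e^{O(L)-L^2/8}$.

When they hold, the receiver keeps only $v$ and the pilot letters in $Y_i$. Because of the guards, the surviving payload copies of $v$ are exactly the runs of $v$ of length one. Removing them leaves a word whose runs correspond to those of $z_{v,i}$. The receiver thus obtains the run index and the count of every surviving copy, and it remains to find the payload to which the copy belongs.

Let $a$ be the letter of the run. Dividing the count by $1-\delta$ locates the copy within the run, with error at most $3L^7\sqrt{\gamma_a}<\gamma_a/2$. Two places in this run that belong to different payloads have a whole guard between them, so they are at least $\gamma_a$ apart. The payload is therefore determined, which proves the claim.

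Given $\Pi$, the variable $Z$ has $e^{O(L)}$ coordinates, each with at most $(n+2)^2$ values. Fano's inequality, the Cauchy--Schwarz inequality, and~\eqref{eq:len} give $\Ent(Z\mid Y,\Pi)\leq\ln2+e^{O(L)-L^2/16}\leq1$. Since the times $T_o$ are independent given $\Pi$,
\begin{equation}\label{eq:sum}
\MI(X;Y\mid\Pi)\geq\MI(T;Z\mid\Pi)-1\geq\sum_o\MI(T_o;Z_o\mid\Pi)-1.
\end{equation}

\emph{The information in one copy.} Fix a payload copy $o$ of $v$. The set of channels in which $o$ survives can be read from $Z_o$, and it is independent of $(T_o,\Pi)$. We condition on its value $S$, write $w_a=w_a(\gamma^v,S)$ and $\rho=\rho_v(\gamma^v,S)$, and show that
\begin{equation}\label{eq:one}
\MI(T_o;Z_o\mid\Pi)\geq\ln\rho-O(\ln L).
\end{equation}

Let $a$ be a pilot letter with $w_a>0$, so that $w_a\geq1$. Put $\theta_a\eqdef\max\set{1,\sqrt{\gamma_a/w_a}}$. The term of $a$ in $\rho$ is then $\gamma_a/\theta_a$. Choose $j$ with $L^4\theta_a\leq2^j<2L^4\theta_a$. Since $\theta_a\leq\sqrt{\gamma_a}$, we have $2^j\leq\gamma_a$. The bursts of type $(a,j)$ in the payload of $o$ are called \emph{marks}, and their length is $\beta_a\geq L^7\theta_a$. The marks of all letters together form a Poisson process whose rate $\nu$ satisfies
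\[
\frac{\rho-1}{2L^4}\leq\nu\leq e^{4L}.
\]
We may assume $\nu\geq L^2$, since otherwise~\eqref{eq:one} is trivial.

Consider a mark with letter $a$ at time $s\geq1/L$, and let $i\in S$ with $a\in I_i$. Let $N_i$ be the number of letters that precede the mark in its run of $z_{v,i}$. Put $y_i\eqdef\gamma(I_i\setminus\set{a})$, so that $w_a=\sum_i(1+y_i)$. The bursts before time $s$ are independent of the presence of the mark. We claim that
\[
\E N_i\leq\frac{6L^8\gamma_a}{1+y_i}.
\]
If $y_i=0$, the right side bounds the expected number of copies of $a$ in a whole frame. Otherwise $y_i\geq1$, and bursts of other letters of $I_i$ arrive at rate at least $y_i$. The current payload then contributes at most $5L^4\gamma_a/y_i$ to $\E N_i$. The run reaches the preceding guard with probability at most $e^{-y_is}\leq L/y_i$, and in that case it begins within the guard and gains at most $2\gamma_a$ letters. This proves the claim.

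Call the mark \emph{sharp} if $\sum_i(1+y_i)^2N_i\leq L^{10}\gamma_aw_a$. By Markov's inequality, it fails to be sharp with probability at most $6/L^2$. A sharp mark satisfies
\begin{equation}\label{eq:sharp}
\sum_i\frac{\beta_a^2}{N_i+\beta_a}\geq\frac{L^4}{2}.
\end{equation}
Indeed, if some $N_i\leq\beta_a$, then its term alone is at least $\beta_a/2$. Otherwise the sum is at least $\frac12\beta_a^2\sum_i1/N_i$, and the Cauchy--Schwarz inequality gives $\sum_i1/N_i\geq w_a/(L^{10}\gamma_a)\geq1/(L^{10}\theta_a^2)$.

Take two values of $T_o$ on opposite sides of a sharp mark, and let $i\in S$ with $a\in I_i$. If the two run indices in $Z_{o,i}$ differ, the two distributions of $Z_{o,i}$ have disjoint supports. If they agree, the run contains the mark, and the counts are binomial with $N$ and $N+N'$ trials, where $N\leq N_i$ and $N'\geq\beta_a$. The channels are independent, so by Lemma~\ref{lem:bin} and~\eqref{eq:sharp}, the two distributions of $Z_o$ have $\BC\leq e^{-L^2/4}$.

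Put $\xi\eqdef L/\nu\leq1/L$, and suppose $T_o\in[2/L,1-1/L]$. Each of the intervals $(T_o-\xi,T_o)$ and $(T_o,T_o+\xi)$ contains a mark except with probability $e^{-L}$. The expected number of non-sharp marks in them is at most $2L\cdot6/L^2$. Thus, with probability $1-O(1/L)$ over $(T_o,\Pi)$, there is a sharp mark within distance $\xi$ on each side of $T_o$. In that case the inner expectation in Lemma~\ref{lem:bc} is at most $2\xi+e^{-L^2/4}\leq3\xi$, and in every case it is at most $1$. Therefore
\[
\MI(T_o;Z_o\mid\Pi)\geq(1-O(1/L))\ln\frac{\nu}{3L}\geq\ln\rho-O(\ln L),
\]
which is~\eqref{eq:one}.

\emph{The rate.} Applying Lemma~\ref{lem:block} for each value of $\Pi$ gives
\[
C_\delta(\cI)\,\E n\geq\MI(X;Y\mid\Pi)-t\ln(\E n+1).
\]
We substitute~\eqref{eq:len}, \eqref{eq:sum}, and the average of~\eqref{eq:one} over $S$. Dividing by the number $tL^4$ of payloads and using $C_\delta(\cI)\leq L$ proves the lemma.
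\end{IEEEproof}

\subsection{Choosing the pilot letters}

In Definition~\ref{def:F} each letter acts both as data and as a pilot, and letters may be very rare. Random rounding separates the two roles at little cost.

\begin{theorem}\label{thm:lower}
$C_\delta(\cI)\geq F_\delta(\cI)-O(\ln L)$.
\end{theorem}
\begin{IEEEproof}
Write $F=F_\delta(\cI)$, and assume $F\geq2$. Let $p$ attain the maximum, and put $x_v\eqdef\E\ln(\rho_v(p,S_v)/p_v)$. The letters with $p_v<q^{-2}$ contribute at most $1$ to $F=\sum_vp_vx_v$. All other letters satisfy $\ln(\rho_v/p_v)\leq2L$. Hence the letters with $p_v\geq q^{-2}$ and $x_v\geq F-2$ have total probability at least $1/(2L)$. Splitting them into at most $4L$ dyadic classes, we find a set $A$ and a number $\pi\geq q^{-2}$ with
\[
\abs{A}\geq\frac1{16L^2\pi},\qquad\text{and}\qquad \pi\leq p_v<2\pi,\quad x_v\geq F-2\quad\text{for all $v\in A$.}
\]

Put $\Gamma\eqdef L^{15}$ and $\mu\eqdef p/(\pi L^7)$. Call a letter $a$ \emph{large} if $\mu_a\geq\Gamma$, and in that case set $\gamma_a\eqdef\mu_a$. For every other letter, independently, set $\gamma_a\eqdef\Gamma$ with probability $\mu_a/\Gamma$, and $\gamma_a\eqdef0$ otherwise. Let
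\[
\Sigma_{\rm p}\eqdef\set{a:\gamma_a>0},\qquad \Sigma_{\rm d}\eqdef A\setminus\Sigma_{\rm p}.
\]
These satisfy the assumptions of Lemma~\ref{lem:code}. Also $\E\gamma(\Sigma)=\mu(\Sigma)\leq16\abs{A}/L^5$, and each $v\in A$ lies in $\Sigma_{\rm d}$ with probability at least $1-1/L$.

We need one concentration estimate. If $m>0$ and $0\leq m_b\leq m$ for all $b$, then with probability at least $1-4/L$,
\begin{equation}\label{eq:cheb}
m+\sum_bm_b\gamma_b\geq\frac1{2\Gamma L}\Big(m+\sum_bm_b\mu_b\Big).
\end{equation}
To see this, let $\sigma=\sum_bm_b\mu_b$. If $\sigma<m\Gamma L$, the inequality always holds. Otherwise it follows from Chebyshev's inequality, since $\sum_bm_b\gamma_b$ has mean $\sigma$ and variance at most $m\Gamma\sigma$.

Fix $v\in A$ and $S\subseteq V(v)$. Only letters in $\bigcup_{i\in S}I_i$ contribute to $\rho_v(\mu^v,S)$. We split this sum into parts, and show that when $\mu^v$ is replaced by $\gamma^v$, each part shrinks by a factor of at most $2\Gamma^2L$ with probability at least $1-4/L$.

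Each large letter $a$ forms its own part. We apply~\eqref{eq:cheb} to $w_a(\gamma^v,S)$, where $m$ counts the channels of $S$ that contain $a$, and $m_b$ counts those that contain both $a$ and $b$, for $b\neq a,v$. The last part consists of the initial term $1$ and the terms of all remaining letters $a$. Such a term is at most $\mu_a$ before rounding. It is at least $\gamma_a/\Gamma$ after rounding, because $w_a(\gamma^v,S)\geq1$. Here we apply~\eqref{eq:cheb} with $m=1$, and with $m_a=1$ for these letters.

By Markov's inequality, with probability at least $1-8/L$ the parts for which the bound holds make up at least half of the sum. In that case, since $\mu^v\geq\mu$,
\[
\rho_v(\gamma^v,S)\geq\frac{\rho_v(\mu^v,S)}{4\Gamma^2L}\geq\frac{1}{4\Gamma^2L^8}\cdot\frac{\rho_v(p,S)}{p_v}.
\]
In every case $\rho_v(\gamma^v,S)\geq1$. Averaging over $\gamma$ and $S$ therefore gives $\E\ln\rho_v(\gamma^v,S_v)\geq F-O(\ln L)$.

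The vector $\gamma^v$ is independent of the event $v\in\Sigma_{\rm d}$. Taking the expectation of the inequality in Lemma~\ref{lem:code}, and using $F\leq L$, we obtain
\[
\abs{A}\,C_\delta(\cI)\geq\abs{A}\,(F-O(\ln L))-6L^5\,\E\gamma(\Sigma)\geq\abs{A}\,(F-O(\ln L)).
\]
This proves the theorem, and with it Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Capacity of Specific Set Systems}
\label{sec:apps}

In this section $\delta\in(0,1)$ is fixed, $q\to\infty$, and $t\leq q^\kappa$ for a fixed $\kappa$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to an additive $O(\ln\ln q/\ln q)$, with constants that depend only on the fixed parameters. Theorem~\ref{thm:main} then reads $\ccap_\delta(\cI)\approx F_\delta(\cI)/\ln q$.

\subsection{Uniform sunflowers}

As in~\cite{YS}, a \emph{$(k,s,t)$-sunflower} consists of $t$ channels that share a core of $k$ letters and have pairwise disjoint petals of $s$ further letters each.

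\begin{theorem}\label{thm:sun}
If $\cI$ is a $(k,s,t)$-sunflower with $k,s\geq1$ and $t\geq2$, then
\[
\ccap_\delta(\cI)\approx\begin{cases}
(1-\delta)\log_q(s\sqrt t) & k=1,\\
\max\set*{(1-\delta)\log_q(st),\ (1-\delta^t)\log_qk} & k\geq2.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
The set $S_v$ is non-empty with probability $1-\delta$ for a petal letter, and with probability $1-\delta^t$ for a core letter. An empty $S_v$ contributes nothing to $F_\delta$.

Let $k\geq2$. The upper bound follows from $\rho_v\leq1$, by bounding the entropies of the core and of the petals separately. The uniform distribution on the core has $\rho_v=1$ whenever $S_v\neq\emptyset$, and attains $(1-\delta^t)\ln k$. For the other term, give two core letters probability $1/L$ each, and spread the rest evenly over the petals. A surviving petal letter then has $\rho_v/p_v\geq st/L$.

Let $k=1$, and let $m_i$ be the probability of petal $i$. A letter of this petal has $\rho_v\leq m_i+\sqrt{m_i}\leq2\sqrt{m_i}$, so the petal contributes at most $(1-\delta)m_i\ln(2s/\sqrt{m_i})$. The core contributes at most $1$. Summing gives $F_\delta(\cI)\leq(1-\delta)\ln(s\sqrt t)+O(1)$. Conversely, give the core probability $1/L$, and spread the rest evenly over the petals. A surviving petal letter then has $\rho_v\geq1/(L\sqrt t)$, so $\rho_v/p_v\geq s\sqrt t/L$.
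\end{IEEEproof}

\subsection{Repeated reads and graphs}

Let $\cI^r$ denote $\cI$ with every channel repeated $r$ times. Repetition makes it unlikely that a letter is missed altogether. The capacity is then governed by the simpler quantity
\[
\Lambda(\cI)\eqdef\max_p\sum_{v\in\Sigma}\rho_v(p,V(v)),
\]
where $p$ ranges over probability vectors. Note that $1\leq\Lambda(\cI)\leq q$.

\begin{lemma}\label{lem:Lambda}
For $1\leq r\leq\lceil\ln q\rceil$,
\[
(1-\delta^r)\log_q\Lambda(\cI)\lesssim\ccap_\delta(\cI^r)\lesssim\log_q\Lambda(\cI).
\]
In particular, $\ccap_\delta(\cI^r)\approx\log_q\Lambda(\cI)$ for $r=\lceil\ln q\rceil$.
\end{lemma}
\begin{IEEEproof}
Write $\Lambda=\Lambda(\cI)$. Repetition multiplies each $w_a$ by at most $r$, so Jensen's inequality gives $F_\delta(\cI^r)\leq\ln(\sqrt r\,\Lambda)$. In the other direction, counting at most one surviving copy of each channel, and using Lemma~\ref{lem:thin}, gives
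$F_\delta(\cI^r)\geq F_{\delta^r}(\cI)\geq(1-\delta^r)F_0(\cI)$.

Let $p$ attain $\Lambda$. Put $p'_v\eqdef\rho_v(p,V(v))/\Lambda$ and $p''\eqdef(1-1/L)p'+p/L$. Then $\rho_v(p'',V(v))\geq\Lambda p'_v/L$. All summands of $F_0$ are non-negative, so
\[
F_0(\cI)\geq\Big(1-\frac1L\Big)\sum_vp'_v\ln\frac{\Lambda p'_v}{Lp''_v}\geq\Big(1-\frac1L\Big)\ln\frac\Lambda L\geq\ln\Lambda-O(\ln L).
\]
The claim now follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{theorem}\label{thm:graph}
Let $\cI$ consist of the edges of a simple graph on $[q]$ with at least one edge, and let $\lambda$ be the largest eigenvalue of its adjacency matrix. Then
\[
(1-\delta)\log_q\lambda\lesssim\ccap_\delta(\cI)\lesssim\log_q\lambda,\qquad\text{and}\qquad \ccap_\delta\big(\cI^{\lceil\ln q\rceil}\big)\approx\log_q\lambda.
\]
The first lower bound is attained by stars, and the first upper bound by regular graphs.
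\end{theorem}
\begin{IEEEproof}
Here $w_a(p,V(v))=p_v$ if $a$ is adjacent to $v$, and it is $0$ for every other $a\neq v$. An edge $\set{a,v}$ therefore contributes $\sqrt{p_ap_v}+\min\set{p_a,p_v}$ to $\sum_v\rho_v$. By the Rayleigh principle, $\lambda$ is the maximum over $p$ of the sum of $2\sqrt{p_ap_v}$ over all edges. Hence $1+\lambda/2\leq\Lambda(\cI)\leq1+\lambda$, and Lemma~\ref{lem:Lambda} applies.

A star with $t$ edges has $\lambda=\sqrt t$, and is covered by Theorem~\ref{thm:sun}. A $d$-regular graph has $\lambda=d$, and the uniform distribution on its vertices gives
\begin{equation}\label{eq:reg}
F_\delta(\cI)\geq\E\ln(1+\abs{S_v})\geq-\ln\E\frac1{1+\abs{S_v}}\geq\ln\big((1-\delta)(d+1)\big),
\end{equation}
which completes the proof.
\end{IEEEproof}

\begin{example}\label{ex:pairs}
Let $\cI$ be the $(2,1,q-2)$-sunflower, and let $\cI'$ consist of the $2q-3$ edges of its pairs graph. By~\cite{YS}, their noiseless capacities are equal. The uniform distribution on the core shows that $\Lambda(\cI)\geq q-2$, whereas the pairs graph has $\lambda=\Theta(\sqrt q)$. With $\lceil\ln q\rceil$ reads of every channel, their noisy capacities therefore tend to $1$ and to $1/2$, respectively.
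\end{example}

\subsection{Two colors and three colors}

\begin{theorem}\label{thm:design}
Fix $c\geq2$. The maximum of $\ccap_\delta(\cI)$ over all sequences of $t$ channels of size at most $c$ over $[q]$, repetitions allowed, satisfies
\[
\max_{\cI}\ccap_\delta(\cI)\approx\begin{cases}
\min\set*{1,\tfrac12\log_qt} & c=2,\\
\min\set*{1,\log_qt} & c\geq3.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
The capacity is at most $1$, and adding channels cannot decrease it.

Let $c=2$, and let $m_{va}$ be the number of channels equal to $\set{v,a}$. By the Cauchy--Schwarz inequality,
\[
\sum_v\rho_v(p,V(v))\leq1+\sum_v\sum_{a\neq v}\sqrt{m_{va}p_vp_a}\leq1+\sqrt{2t},
\]
so Lemma~\ref{lem:Lambda} gives the upper bound. By~\eqref{eq:reg}, it is attained by the complete graph on $\min\set{q,\lfloor\sqrt t\rfloor}$ letters.

Let $c\geq3$. At most $ct$ letters lie in some channel, so $\Lambda(\cI)\leq1+ct$, which gives the upper bound. For the lower bound put $r=\lceil\ln q\rceil$. We may assume $t\geq2r$, since otherwise $\log_qt\approx0$. Take the $(2,1,t')$-sunflower with $t'=\min\set{q-2,\lfloor t/r\rfloor}$, and repeat it $r$ times. As in Example~\ref{ex:pairs}, the sunflower has $\Lambda\geq t'$, and Lemma~\ref{lem:Lambda} completes the proof.
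\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We determined the capacity of every sequence of coloring channels under independent deletions, up to an error that vanishes as the alphabet grows, for fixed $\delta$ and polynomially many channels. The proof rests on the fact that only about $\sqrt N$ places can be distinguished inside a run of length $N$. A channel with two colors must locate a rare letter by counting a frequent one. A third color lets the frequent letters alternate, which keeps the runs short. Table~\ref{tab:sum} collects some of the resulting values.

\begin{table}[h]
\caption{Limits of the capacity as $q\to\infty$, for fixed $\delta\in(0,1)$}
\label{tab:sum}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccl}
\hline\hline
Channels & No noise & One read & $\lceil\ln q\rceil$ reads & Location\\
\hline
One channel with all letters & $1$ & $1-\delta$ & $1$ & Example~\ref{ex:single}, Lemma~\ref{lem:Lambda}\\
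All pairs & $1$ & $1$ & $1$ & Theorem~\ref{thm:graph}\\
$(1,1,q-1)$-sunflower & $1$ & $(1-\delta)/2$ & $1/2$ & Theorems~\ref{thm:sun} and~\ref{thm:graph}\\
$(2,1,q-2)$-sunflower & $1$ & $1-\delta$ & $1$ & Theorem~\ref{thm:sun}, Example~\ref{ex:pairs}\\
\hline\hline
\end{tabular}
\end{table}

Three questions are left open. First, the constant in Theorem~\ref{thm:main} is large, so the theorem gives no useful numerical estimate for the $20$ amino acids. Sharp bounds for small alphabets, or a formula that is accurate to $O(1)$ nats, would be valuable. Second, our lower bound uses random coding, and we do not have explicit codes with efficient decoders at these rates. Third, we treated missed labels only. Labels that attach to the wrong letter cause insertions and substitutions, and we do not know how they change the formula.

\end{document}
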